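# Penalized Convex Relaxation of Bilinear Matrix Inequalities: A Short Primal Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kheirandishfard, Zohrizadeh, and Madani showed that the penalized SDP, SOCP, and parabolic relaxations of a bilinear matrix inequality (BMI) return a feasible point when they start from a regular point in or near the feasible set. This paper proves their guarantee without Lagrange multipliers or duality. We show that a minimizer with $X\neq xx^\top$ could be improved along an explicit curve. The same curve serves all three relaxations, and both feasible and infeasible initial points. The argument recovers the original constants and enlarges the SOCP constant from order $1/n$ to order $1/\sqrt n$. We also settle the case of equality in the distance bound, which the original statement allows but its proof does not treat. For each relaxation and each dimension, we either prove this case or give a counterexample.

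## I. INTRODUCTION

Optimization under a BMI constraint is common in control design and is NP-hard [1]. A convex surrogate is obtained by replacing $xx^\top$ with a matrix variable $X$, but its solution need not satisfy the BMI. In [2], a penalty centered at an initial point is added to the surrogate. The main result there is that, for a large penalty weight, the solution is unique and satisfies $X=xx^\top$. This is stated for regular feasible initial points [2, Theorem 1] and for regular points within an explicit distance of the feasible set [2, Theorem 2].

The proof in [2] takes eight lemmas. It introduces an auxiliary non-convex problem, transfers a constraint qualification to its minimizer, and invokes the Karush–Kuhn–Tucker theorem for nonlinear semidefinite programs. The resulting multiplier is then bounded and converted into a certificate in each of three dual cones. In [3], [4], the same plan is followed for quadratically constrained programs under a linear independence condition, and [4] gives explicit penalty weights. In [5], multiplier estimates are likewise used to prove that SDP relaxations are exact near a quadratic variety. The manuscript [6], of which we have seen only the abstract, extends [2] to piecewise linear objectives.

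The main contribution of this paper is a proof that works directly on the relaxation. It consists of one norm estimate and one perturbation, and it needs only linear algebra and the existence of minima on compact sets. The second contribution concerns the distance bound of [2, Theorem 2], which is stated with "$\le$" and proved with "$<$". We show that the non-strict version is false in general, and we prove it for every relaxation and dimension for which it is true.

Feasible-direction arguments are classical [7], and perturbations of a relaxed optimum are used in [8] to prove exactness under different hypotheses. Three elementary estimates below are adapted from Lemmas 1, 3, and 8 of [2]: a completion of the square, a bilinear bound, and a row-sum bound. All three are proved here. The perturbation that replaces the dual argument and the counterexamples are, to our knowledge, new.

### A. Notation

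We write $\mathbb S_n$ for the real symmetric $n\times n$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and semidefinite order $\preceq$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The standard basis vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. Indices $i,j$ range over $1,\dots,n$.

## II. PROBLEM FORMULATION

Given $c\in\mathbb R^n$ and matrices $F_0,K_i,L_{ij}\in\mathbb S_m$ with $L_{ij}=L_{ji}$, the BMI problem is

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad c^\top x\qquad\text{subject to}\quad p(x,xx^\top)\preceq0, \tag{1}
$$

where

$$
p(x,X)\triangleq F_0+\sum_i x_iK_i+L(X),\qquad L(X)\triangleq\sum_{i,j}X_{ij}L_{ij}.
$$

Its feasible set $\mathcal F$ is closed. As in [2], we assume that it is nonempty.

## III. PRELIMINARIES

Fix an initial point $\check x\in\mathbb R^n$. The value and the derivative of the constraint at $\check x$ are

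$$
P\triangleq p(\check x,\check x\check x^\top),\qquad D(b)\triangleq\sum_i b_iK_i+L(\check xb^\top+b\check x^\top).
$$

The following four notions are those of [2].

**Definition 1 (Pencil Norm).** The number $\rho=\|p\|_2$ is the maximum of $\big\|[u^\top L_{ij}u]_{i,j}\big\|$ over unit vectors $u\in\mathbb R^m$.

**Definition 2 (Feasibility Distance).** The number $d=d_{\mathcal F}(\check x)$ is the minimum of $\|x-\check x\|$ over $x\in\mathcal F$.

**Definition 3 (MFCQ Condition).** A feasible $\check x$ satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) if $P+D(b)\prec0$ for some $b\in\mathbb R^n$.

**Definition 4 (G-MFCQ Condition).** Let $s=s(\check x)\triangleq\max_{\|b\|=1}\lambda_{\min}(-D(b))$. The point $\check x$, feasible or not, satisfies the generalized condition G-MFCQ if $s>0$.

## IV. CONVEX RELAXATION

Each relaxation replaces the equation $X=xx^\top$ by $X-xx^\top\in\mathcal C$, where $\mathcal C$ is one of three closed convex cones.

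### A. Semidefinite Programming Relaxation

The SDP relaxation uses $\mathcal C_1=\{H\in\mathbb S_n\mid H\succeq0\}$.

### B. Second-Order Cone Programming Relaxation

The SOCP relaxation requires only the principal submatrices of order at most two to be positive semidefinite:

$$
\mathcal C_2=\{H\in\mathbb S_n\mid H_{ii}\ge0,\ H_{ii}H_{jj}\ge H_{ij}^2\ \ \forall i,j\}.
$$

Thus $\mathcal C_1\subseteq\mathcal C_2$, with equality for $n\le2$.

### C. Parabolic Relaxation

The parabolic relaxation uses

$$
\mathcal C_3=\{H\in\mathbb S_n\mid H_{ii}\ge0,\ H_{ii}+H_{jj}\ge2|H_{ij}|\ \ \forall i,j\}.
$$

The arithmetic–geometric mean inequality gives $\mathcal C_2\subseteq\mathcal C_3$. Hence every member of any of the three cones satisfies

$$
|H_{ij}|\le\tfrac12(H_{ii}+H_{jj})\le\operatorname{tr}H. \tag{2}
$$

## V. PENALIZED CONVEX RELAXATION

Fix $k\in\{1,2,3\}$ and put $\mathcal C=\mathcal C_k$. For a weight $\eta>0$, the penalized relaxation is

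$$
\begin{aligned}
&\underset{x\in\mathbb R^n,\ X\in\mathbb S_n}{\text{minimize}} && c^\top x+\eta\,(\operatorname{tr}X-2\check x^\top x+\check x^\top\check x)\\
&\text{subject to} && p(x,X)\preceq0,\qquad X-xx^\top\in\mathcal C.
\end{aligned}\tag{3}
$$

Following [3], we call (3) *tight* if it has a unique solution $(x^*,X^*)$ and $X^*=x^*x^{*\top}$. In that case $x^*$ is feasible for (1).

**Theorem 1.** *If $\check x\in\mathcal F$ satisfies MFCQ, then for all sufficiently large $\eta$, problem (3) is tight and $c^\top x^*\le c^\top\check x$.*

The second theorem allows infeasible initial points. Call the pair $(k,n)$ *critical* if $k\in\{1,3\}$ and $n\ge2$, or if $k=n=2$.

**Theorem 2.** *Suppose that $\check x$ satisfies G-MFCQ and*

$$
\rho\,d\le\omega_k\,s,\qquad\text{where}\quad \omega_1=\frac14,\quad\omega_2=\frac1{2n},\quad\omega_3=\frac1{2+2\sqrt n}. \tag{4}
$$

*If $(k,n)$ is critical, suppose also that the inequality is strict. Then (3) is tight for all sufficiently large $\eta$.*

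*For $k=2$ and $n\ge3$, the weaker hypothesis $\rho d<\omega_3s$ can replace (4). For $n=1$, hypothesis (4) can be dropped.*

These two theorems contain all of [2, Theorems 1 and 2] except equality in (4) for critical pairs. The next result shows that this remaining case is false.

**Theorem 3.** *For every critical pair $(k,n)$, there is an instance with $m=1$ in which $\check x$ satisfies G-MFCQ and $\rho d=\omega_ks$, but (3) is not tight for any $\eta>0$.*

For a small example with $k=1$, take the constraint $x_1x_2\le1$, with $\check x=(2,2)$ and $c=(-1,-1)$. Put $\sigma=x_1+x_2$. Every feasible pair of (3) has $\operatorname{tr}X\ge\sigma^2-2X_{12}\ge\sigma^2-2$. The expression multiplying $\eta$ is therefore at least $(\sigma-2)^2+2$, with equality when $X=xx^\top$ and $x_1x_2=1$. This gives $d=\sqrt2$, and since $\rho=1/2$ and $s=2\sqrt2$, equality holds in (4). The optimum occurs at $\sigma=2+1/(2\eta)$, and two distinct points of the hyperbola attain it.

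All three theorems are proved in the Appendix.

## VI. CONCLUSIONS

The feasibility guarantees for the penalized SDP, SOCP, and parabolic relaxations follow from a single descent argument. The three cones differ only in the constant of one norm estimate. For $n\ge2$, the SDP and parabolic constants of [2] are best possible and require a strict inequality. For $n\ge3$, the SOCP constant can be raised to the parabolic one.

## REFERENCES

[1] O. Toker and H. Özbay, "On the NP-hardness of solving bilinear matrix inequalities and simultaneous stabilization with static output feedback," in *Proc. Amer. Control Conf.*, 1995, pp. 2525–2526.

[2] M. Kheirandishfard, F. Zohrizadeh, and R. Madani, "Convex relaxation of bilinear matrix inequalities, Part I: Theoretical results," arXiv:1809.09814, 2018.

[3] R. Madani, M. Kheirandishfard, J. Lavaei, and A. Atamtürk, "Penalized semidefinite programming for quadratically-constrained quadratic optimization," arXiv:2004.14328, 2020.

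[4] R. Madani, M. Ashraphijuo, M. Kheirandishfard, and A. Atamtürk, "Parabolic relaxation for quadratically-constrained quadratic programming, Part II: Theoretical and computational results," arXiv:2208.03625, 2022.

[5] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, "On the local stability of semidefinite relaxations," *Math. Program.*, vol. 193, pp. 629–663, 2022.

[6] M. Kheirandishfard, F. Zohrizadeh, M. Adil, and R. Madani, "Convexification of bilinear matrix inequalities via conic and parabolic relaxations," manuscript.

[7] G. Zoutendijk, *Methods of Feasible Directions*. Elsevier, 1960.

[8] A. L. Wang and F. Kılınç-Karzan, "On the tightness of SDP relaxations of QCQPs," *Math. Program.*, vol. 193, pp. 33–73, 2022.

## APPENDIX

Move the origin to $\check x$ by the invertible affine substitution

$$
y=x-\check x,\qquad Y=X-x\check x^\top-\check xx^\top+\check x\check x^\top .
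$$

Then $Y-yy^\top=X-xx^\top$. After dropping the constant $c^\top\check x$, problem (3) becomes

$$
\begin{aligned}
&\text{minimize} && f(y,Y)\triangleq c^\top y+\eta\operatorname{tr}Y\\
&\text{subject to} && g(y,Y)\triangleq P+D(y)+L(Y)\preceq0,\\
&&& H\triangleq Y-yy^\top\in\mathcal C.
\end{aligned}\tag{5}
$$

Both $f$ and $g$ are affine, and $\operatorname{tr}Y\ge0$ on the feasible set.

Put $\kappa=1$ if $k=1$, or if $k=2$ and $n\le2$. In these cases $\mathcal C=\mathcal C_1$. Otherwise put $\kappa=\sqrt n$. Finally, put $\mu=2+2\kappa$ if $n\ge2$, and $\mu=0$ if $n=1$.

**Lemma 1.** *For all $y,b\in\mathbb R^n$ and $H\in\mathcal C$,*

$$
\|L(yb^\top+by^\top)\|\le2\rho\|y\|\|b\|,\qquad \|L(H)\|\le\kappa\rho\operatorname{tr}H .
$$

*Proof.* Take a unit vector $u\in\mathbb R^m$ and set $A=[u^\top L_{ij}u]_{i,j}$. Then $\|A\|\le\rho$, and $u^\top L(M)u=\langle A,M\rangle$ for all $M\in\mathbb S_n$. The first bound follows from $|2y^\top Ab|\le2\rho\|y\|\|b\|$.

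If $H\succeq0$, then $-\rho I\preceq A\preceq\rho I$ gives $|\langle A,H\rangle|\le\rho\operatorname{tr}H$. For general $H\in\mathcal C$, inequality (2) and the symmetry of $A$ give

$$
|\langle A,H\rangle|\le\sum_iH_{ii}\sum_j|A_{ij}|\le\sqrt n\,\rho\operatorname{tr}H,
$$

because each row of $A$ has Euclidean norm at most $\rho$. ∎

The next lemma is the core of both Theorem 1 and Theorem 2. Given a minimizer with $H\ne0$, we construct a cheaper pair that strictly satisfies the matrix inequality. That pair violates the cone constraint, but $H\neq0$ leaves room for a short step toward it.

**Lemma 2.** *Problem (3) is tight for all sufficiently large $\eta$ if some $b\in\mathbb R^n$ satisfies*

$$
P+D(b)+\mu\rho d\,\|b\|\,I\prec0. \tag{6}
$$

*Proof.* By (6), we can fix $\varepsilon>0$ so small that, with $r=d+\varepsilon$,

$$
P+D(b)+\rho\,(\mu r\|b\|+\kappa\varepsilon)\,I\prec0. \tag{7}
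$$

We prove tightness whenever

$$
\eta\varepsilon>\|c\|\,(1+r+\|b\|). \tag{8}
$$

*1) Existence.* Choose $a$ with $\check x+a\in\mathcal F$ and $\|a\|=d$. The pair $(a,aa^\top)$ is feasible for (5). Completing the square turns $f(y,Y)\le f(a,aa^\top)$ into

$$
\Big\|y+\frac c{2\eta}\Big\|^2+\operatorname{tr}H\le\Big\|a+\frac c{2\eta}\Big\|^2 .
$$

By (2), the feasible pairs satisfying this inequality form a nonempty compact set. So a minimizer exists, and every minimizer has $\|y\|\le d+\|c\|/\eta\le r$.

*2) Exactness.* Suppose that a minimizer $(y,Y)$ has $H\ne0$. Then $\operatorname{tr}H>0$ by (2). Define

$$
U=\frac H{\operatorname{tr}H},\qquad\gamma=2y^\top b+\varepsilon,\qquad W=yb^\top+by^\top-\gamma U .
$$

We have $\operatorname{tr}W=-\varepsilon$ and

$$
\|L(W)\|\le\rho\,(\mu r\|b\|+\kappa\varepsilon).
$$

This bound follows from Lemma 1, using $|\gamma|\le2r\|b\|+\varepsilon$ when $n\ge2$ and $W=-\varepsilon U$ when $n=1$. Hence (7) and (8) give

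$$
g(b,W)\prec0,\qquad f(b,W)-f(y,Y)\le c^\top(b-y)-\eta\varepsilon<0. \tag{9}
$$

For $0<t<1$, set

$$
y_t=(1-t)y+tb,\qquad Y_t=(1-t)Y+tW+t^2(b-y)(b-y)^\top .
$$

Expanding $y_ty_t^\top$, and using that $f$ and $g$ are affine, we obtain

$$
\begin{aligned}
Y_t-y_ty_t^\top&=\big((1-t)\operatorname{tr}H-t\gamma\big)\,U+t\,yy^\top,\\
g(y_t,Y_t)&=(1-t)\,g(y,Y)+t\,g(b,W)+O(t^2),\\
f(y_t,Y_t)&=(1-t)\,f(y,Y)+t\,f(b,W)+O(t^2).
\end{aligned}
$$

For small $t>0$, the first line is a positive combination of $U\in\mathcal C$ and $yy^\top\in\mathcal C$, so it lies in $\mathcal C$. By (9) and $g(y,Y)\preceq0$, the second line is negative definite and the third is less than $f(y,Y)$. This contradicts optimality, so every minimizer has $H=0$.

*3) Uniqueness.* Let $(y,yy^\top)$ and $(z,zz^\top)$ be minimizers. Their midpoint has $H=\frac14(y-z)(y-z)^\top\in\mathcal C$. Since $f$ and $g$ are affine, the midpoint is also a minimizer. Step 2 then forces $y=z$. ∎

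*Proof of Theorem 1.* Here $d=0$, so (6) is exactly MFCQ, and Lemma 2 gives tightness. The pair $(0,0)$ is feasible for (5). Therefore the minimizer $(y^*,Y^*)$ satisfies

$$
c^\top(x^*-\check x)\le f(y^*,Y^*)\le f(0,0)=0. \qquad∎
$$

*Proof of Theorem 2.* Take a unit vector $b_0$ with $D(b_0)\preceq-sI$, and let $b=\tau b_0$ with $\tau>0$. The left side of (6) is at most $P-\tau(s-\mu\rho d)I$. Taking $\tau$ large, we see that Lemma 2 applies whenever

$$
\mu\rho d<s. \tag{10}
$$

For a critical pair, $\mu=1/\omega_k$, so (10) is the strict form of (4). For $k=2$ and $n\ge3$, we have $\mu=1/\omega_3=2+2\sqrt n<2n$. Thus (10) reads $\rho d<\omega_3s$, which follows from (4) because $s>0$. For $n=1$, we have $\mu=0$, and (10) is G-MFCQ itself. ∎

This completes the proof of the guarantees. It remains to construct the counterexamples.

*Proof of Theorem 3.* When $n=2$, the cases $k=1$ and $k=2$ coincide. So let $k\in\{1,3\}$ and $n\ge2$. Choose a matrix $U$ and a unit vector $v$ as follows:

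- For $k=1$, take $U=e_1e_1^\top$ and $v=e_2$.
- For $k=3$, take $U=\frac12(e_1\mathbf 1^\top+\mathbf 1e_1^\top)$ and $v$ parallel to $\mathbf 1-\sqrt n\,e_1$.

In both cases $U\in\mathcal C_k$, $\operatorname{tr}U=1$, and $Uv=\frac12(1-\kappa)v$. The orthogonal matrix $A=2vv^\top-I$ therefore satisfies $\langle A,U\rangle=-\kappa$. Consider the instance

$$
p(x,X)=\langle A,X\rangle-\kappa^2,\qquad\check x=(\kappa+1)v,\qquad c=-v .
$$

Here $\rho=1$ and $D(b)=2(\kappa+1)v^\top b$, so $s=2+2\kappa=1/\omega_k$.

Write $x=(\kappa+t)v+w$ with $w\perp v$. Then $x\in\mathcal F$ exactly when $\|w\|^2\ge2\kappa t+t^2$. Since $\kappa\ge1$, every such point satisfies

$$
\|x-\check x\|^2\ge(1-t)^2+\|w\|^2/\kappa\ge1+(1+1/\kappa)\,t^2\ge1 .
$$

Equality holds at $x=\kappa v$. Hence $d=1$ and $\rho d=\omega_ks$.

Suppose that (3) is tight for some $\eta>0$. Replacing $w$ by $-w$ preserves the feasibility and the cost of $(x,xx^\top)$, so the unique solution has $w=0$. Feasibility then gives $t\le0$, and the optimal cost is

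$$
-\kappa-t+\eta(1-t)^2\ge\eta-\kappa .
$$

On the other hand, for every $\theta>0$ the pair

$$
x=(\kappa+\theta)v,\qquad X=xx^\top+(2\theta+\theta^2/\kappa)\,U
$$

satisfies $p(x,X)=0$ and is feasible for (3). Its cost is $\eta-\kappa-\theta+\eta(1+1/\kappa)\theta^2$, which is less than $\eta-\kappa$ for small $\theta$. This is a contradiction. ∎
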